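# Light traffic behavior under the power-of-$d$ strategy with heterogeneous servers: Higher orders, heavy tails and uniformity in the number of servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ heterogeneous first-come first-serve servers with Poisson arrivals under the power-of-$d$ policy, $2\le d\le K$. For job sizes with finite mean, we give an integral test that decides whether the mean response time is finite at low load. Whenever it is finite, it obeys the first-order formula that Izagirre and Makowski obtained for $d=2$ under an exponential moment. Under finite variance we compute the expansion through order $d$ in the arrival rate $\lambda$. For $d=2$ this supplies a term missing from their second derivative. For regularly varying tails of index $-\alpha$, $1<\alpha<2$, that pass the test, waiting contributes an explicit term of order $\lambda^{d(\alpha-1)}$, up to a slowly varying factor. For fixed $d$ and capacities in a fixed compact subset of $(0,\infty)$, the error terms are uniform in $K$ when measured in the arrival rate per server.

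## 1. Introduction

A dispatcher that cannot inspect every queue can often inspect a few. Under the policy $SQ(d)$, each job samples $d$ of the $K$ servers and joins one with the fewest jobs. Much of what is known concerns the limit $K\to\infty$, first analyzed for identical exponential servers by Vvedenskaya et al. (1996) and Mitzenmacher (2001). Hellemans and Van Houdt (2020) computed low-load limits for related many-server models with exponential job sizes. For first-come first-serve (FCFS) service and power-law job sizes, Bramson et al. (2013) found the decay rate of the limiting queue-length distribution.

For fixed $K$, explicit information can be obtained in light traffic. Burman and Smith (1983) did so for the $M/G/c$ queue with phase-type service, and Reiman and Simon (1989) gave a general method for computing derivatives at $\lambda=0$.

The closest earlier work is that of Izagirre and Makowski (2017), hereafter [IM]. They applied the Reiman–Simon method to $SQ(2)$ with heterogeneous FCFS servers, assuming that the job size has an exponential moment. They gave formulas for the mean response time $R(\lambda)$ and its first two derivatives at $\lambda=0+$, and found that $R$ initially decreases when the capacities are unequal.

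We strengthen these results in four ways.

1. The exponential moment is replaced by a necessary and sufficient condition. For every $d\ge2$, either $R$ is infinite at all small positive loads, or the first-order formula of [IM] holds.
2. Under finite variance, the expansion is computed through order $d$. For $d=2$ this corrects the second derivative in [IM].
3. For regularly varying job sizes with infinite variance and finite $R$, we find the leading term due to waiting. It is in general a fractional power of $\lambda$.
4. For fixed $d$ and capacities in a fixed range, the expansions hold as $\lambda/K\to0$, uniformly in $K$.

The Reiman–Simon conditions used in [IM] are not available here. We instead embed the system in $K$ independent $M/G/1$ queues and treat waiting time and service time separately.

Section 2 states the results and Section 3 comments on them. Sections 4 and 5 contain the construction and some auxiliary bounds. The waiting time is evaluated in Sections 6 and 7, and the service time in Section 8. The proofs are completed in Sections 9 and 10.

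## 2. Main results

### 2.1. Model and assumptions

Jobs arrive in a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of a random variable $\sigma\ge0$ with distribution $F$, tail $\bar F=1-F$ and mean $m\in(0,\infty)$. Server $k$ has capacity $C_k$ and an infinite buffer, and serves in FCFS order. Each job independently samples a uniform set of $d$ distinct servers, $2\le d\le K$. It joins one holding the fewest jobs, with ties broken uniformly.

Put $x_k=1/C_k$. We choose the time unit so that $x_*\le x_k\le1$ for some $x_*>0$. Set $\rho=\lambda/K$ and $\beta=d\rho$, and assume throughout that
$$0<\beta m\le 1/4. \tag{1}$$
The stationary regime then exists (Section 4). Let $R(\lambda)$ and $W(\lambda)$ be the stationary mean response time and mean waiting time, possibly infinite.

Except in Section 10, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$, $F$, $x_*$ and any auxiliary exponents. The symbol $o(\cdot)$ refers to $\rho\downarrow0$, **uniformly in $K\ge d$ and in $x_1,\dots,x_K\in[x_*,1]$**.

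### 2.2. Evaluating the expansion

Let $X=x_k$ with $k$ uniform on $\{1,\dots,K\}$. Let $Y$ have the excess distribution of $\sigma$, with tail
$$G(t)=\mathbb P[Y>t]=\frac1m\int_t^\infty \bar F(u)\,du .$$
With the conventions $t/0=\infty$ and $G(\infty)=0$, define
$$I=\int_0^\infty G\!\left(\frac{t}{G(t)^{d-1}}\right)dt .$$

**Proposition 2.1.**

*(i) If $I=\infty$, then $R(\lambda)=\infty$ for every $\lambda$ satisfying (1).*

*(ii) If $I<\infty$, then $R(\lambda)<\infty$ for every such $\lambda$, and*
$$R(\lambda)=m\,\mathbb E[X]-\frac{m^2\,\mathrm{Var}[X]}{K-1}\,\lambda+o(\rho). \tag{2}$$

For the higher orders, let $s_n$ be the average of $\prod_{j\in A}x_j$ over all sets $A$ of $n$ servers, with $s_0=1$ and $s_{K+1}=0$. Let $s_n^{(k)}$ be the same average over the sets not containing $k$. Define $\kappa_n$ by
$$Z(z)=\sum_{n=0}^K s_n\frac{z^n}{n!},\qquad \log Z(z)=\sum_{n\ge1}\kappa_n\frac{z^n}{n!}.$$
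Write $(K)_n=K(K-1)\cdots(K-n+1)$, and set
$$R_{\rm App}(\lambda)=m\sum_{n=0}^{d}\kappa_{n+1}\frac{(\lambda m)^n}{n!}+m\,\frac{s_1s_d-s_{d+1}}{\binom{K-1}{d-1}}\,\frac{(\lambda m)^d}{d!}, \tag{3}$$
$$W_{\rm App}(\lambda)=\frac1K\sum_{k=1}^K\int_0^\infty \bar F(C_ku)\,(1-e^{-r_ku})\,du,\qquad r_k=\frac{\lambda^dm^{d-1}s^{(k)}_{d-1}}{(K)_d}. \tag{4}$$

**Proposition 2.2.** *Assume one of the following:*

*(A) $\mathbb E[\sigma^p]<\infty$ for every $p\in(1,2)$;*

*(B) $\bar F$ is regularly varying with index $-\alpha$, where $1<\alpha<2$, and $I<\infty$.*

*Then $W(\lambda)=(1+o(1))W_{\rm App}(\lambda)$ and*
$$R(\lambda)=R_{\rm App}(\lambda)+(1+o(1))\,W_{\rm App}(\lambda).$$

The last term takes the following explicit forms.

**Proposition 2.3.**

*(i) If $\mathbb E[\sigma^2]<\infty$, then*
$$R(\lambda)=R_{\rm App}(\lambda)+\frac{\mathbb E[\sigma^2]}{2K}\sum_{k=1}^K r_kx_k^2+o(\rho^d). \tag{5}$$
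*If $\mathbb E[\sigma^2]=\infty$, then $(R(\lambda)-R_{\rm App}(\lambda))/\rho^d\to\infty$.*

*(ii) Under (B), with $\Gamma$ denoting the Gamma function,*
$$R(\lambda)=R_{\rm App}(\lambda)+(1+o(1))\,\frac{\Gamma(2-\alpha)}{(\alpha-1)K}\sum_{k=1}^K\frac{\bar F(C_k/r_k)}{r_k}. \tag{6}$$

## 3. Discussion

**The second derivative for $d=2$.** Write $\mu_p=\mathbb E[X^p]$. For $d=2$ and finite variance, Appendix A shows that the coefficient of $\lambda^2/2$ in (5) is
$$\frac{2m^3(\mu_1^3-2\mu_1\mu_2+\mu_3)}{(K-1)^2}+\frac{m\,\mathbb E[\sigma^2]}{(K-1)^2}\Big(\mu_1\mu_2-\frac{\mu_3}{K}\Big). \tag{7}$$
Proposition 2.3 of [IM] gives only the first term. (We refer to the arXiv version.) Section 9 there equates the response time of the tagged job with its service time. However, two earlier jobs can occupy both sampled servers, and the tagged job must then wait.

The second term in (7) accounts for this event and is strictly positive. For example, two unit-speed servers with unit-mean exponential jobs have $R(\lambda)=1+\lambda^2/2+o(\lambda^2)$.

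**Where insensitivity ends.** Under finite variance, the coefficients of order less than $d$ depend on $F$ only through $m$. The coefficient of order $d$ also involves $\mathbb E[\sigma^2]$. Under (B), the last term of (6) is of order $\rho^{-d}\bar F(\rho^{-d})$, so the coefficients in (3) remain valid at the orders $n<d(\alpha-1)$.

For $n\le K$, the numbers $(-K)^{n-1}\kappa_n/(n-1)!$ are the finite free cumulants of the polynomial $\prod_k(z-x_k)$, as defined by Arizmendi and Perales (2018).

**Which tails pass the test?** Let
$$\alpha_d=1+\frac{2}{1+\sqrt{4d-3}},$$
so that $\theta=\alpha_d-1$ solves $\theta(1+(d-1)\theta)=1$. For example, $\alpha_2=(1+\sqrt5)/2$ and $\alpha_3=3/2$. If $G(t)\lesssim t^{-\theta}$, the integrand of $I$ is $O(t^{-\theta(1+(d-1)\theta)})$. Hence a finite moment of any order $p>\alpha_d$ gives $I<\infty$. A regularly varying tail with $1<\alpha<\alpha_d$ gives $I=\infty$.

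For a central queue it is known that spare servers weaken the moment conditions for a finite mean delay; see Foss and Korshunov (2012). For $SQ(d)$ with $K=\infty$, the exponent in Theorem 1.2 of Bramson et al. (2013) puts the threshold at $1+1/d$. This is strictly smaller than the threshold $\alpha_d$ for finite $K$.

**The initial decrease.** Suppose that $I<\infty$ and $\mathrm{Var}[X]\ge v>0$. By (2), $R(\lambda)<R(0+)$ for $0<\lambda\le\rho_0K$, where $\rho_0>0$ depends only on $d$, $F$, $x_*$ and $v$. Thus the effect found in [IM] persists over a range of arrival rates proportional to $K$.

**Scope.** Our results are asymptotic expansions at $\lambda=0$. They identify the limits $R^{(n)}(0+)$ of the corresponding orders whenever these exist. We do not address differentiability at positive $\lambda$, or loads outside (1).

## 4. The framework

### 4.1. Construction

Let $Q=(Q_1,\dots,Q_K)$ be the vector of queue lengths, including jobs in service. For a set $B$ of $d-1$ servers other than $k$, let $q_{k,B}(Q)$ be the probability that $k$ is chosen from the sample $B\cup\{k\}$. Write $\operatorname{avg}_B$ for the average over such sets, and put
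$$q_k=\operatorname{avg}_Bq_{k,B},\qquad p_k=\frac dK\,q_k .$$
Then $p_k(Q)$ is the probability that a job is routed to $k$.

If $k$ is idle, then $q_k\ge1/d$. If exactly $n\le d-1$ servers are busy, every sample contains an idle server. By symmetry, an idle server then has
$$q_k=\eta_n:=\frac{K}{d(K-n)}. \tag{8}$$

Give each server an independent Poisson process of *candidates* on $\mathbb R$, of rate $\beta$. Each candidate carries an independent size with law $F$ and an independent mark $U$, uniform on $[0,1]$. A candidate at server $k$ at time $t$ is accepted if $U\le q_k(Q(t-))$. Since $\beta q_k=\lambda p_k$, the accepted candidates form the $SQ(d)$ system. This is a finite-$K$ form of the potential arrivals in Bramson et al. (2013).

Let $\bar Q_k$ be the stationary $M/G/1$ queue that accepts every candidate at $k$. These queues are independent, and $\mathbb P[\bar Q_k>0]=\beta mx_k$. By ergodicity, the set of times at which they are all empty is unbounded in both directions. Deleting jobs from an FCFS queue delays none of the remaining jobs. Starting empty at any such time therefore defines, consistently, a stationary process with
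$$Q_k(t)\le\bar Q_k(t)\quad\text{for all }k,t. \tag{9}$$
A system started empty at time $0$ eventually coincides with it.

### 4.2. The tagged job

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). It states that the expected sum of a nonnegative functional over the points of a Poisson process is the integral, against the intensity, of its expectation with that point added. The same holds for tuples of distinct points.

Under $\mathbb P_k$, add a *tagged* candidate at server $k$ at time $0$, with size $\sigma_0$ and mark $U_0$. Let $\mathcal A$ be the event that it is accepted, and let $w$ be the workload it finds at $k$, in time units. The queues $\bar Q_j$ are computed without this candidate. Thus (9) still holds at the servers $j\ne k$, and at $k$ before time $0$.

The mean of a nonnegative job characteristic $\xi$ is
$$\mathbb E_{\rm job}[\xi]=\frac dK\sum_{k=1}^K\mathbb E_k[\xi;\mathcal A].$$
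In particular $W=\mathbb E_{\rm job}[w]$, and
$$R=W+m\sum_kx_k\,\mathbb E[p_k(Q)]. \tag{10}$$

## 5. Auxiliary results

The function $\varphi(t)=t/G(t)^{d-1}$ increases continuously from $0$ to $\infty$ on $\{t\ge0:G(t)>0\}$. Its inverse $\psi$ satisfies
$$\psi(y)=y\,G(\psi(y))^{d-1}\le y,\qquad I=\mathbb E[\psi(Y)]. \tag{11}$$

**Lemma 5.1.** *If $I<\infty$, then $\int_0^\infty G^d<\infty$ and $G(t)=o(t^{-1/d})$ as $t\to\infty$.*

**Proof.** By (11), $I\ge\mathbb E[YG(Y)^{d-1}]=\frac1d\int_0^\infty G^d$. Moreover, $tG(t)^d\le2\int_{t/2}^tG^d\to0$. ∎

In the rest of this section, assume that
$$G(t)\lesssim t^{-\theta}\quad\text{for some }\theta\in[1/d,1). \tag{12}$$
When $I<\infty$ we may take $\theta=1/d$. Integrating the tail bound gives
$$\mathbb E\big[\min\{\delta Y,(\delta Y)^\nu\}\big]\lesssim\delta^\theta,\qquad \delta>0,\quad 0\le\nu<\theta. \tag{13}$$

Let $h_n$ be the stationary probability that at least $n$ jobs are waiting in the unit-speed $M/G/1$ queue with arrival rate $\beta$ and job size $\sigma$. Since $x_k\le1$, we have $\mathbb P[\bar Q_k\ge n+1]\le h_n$ for $n\ge1$.

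**Lemma 5.2.** *Under (12), with $c=1/(24d^2)$,*
$$h_n\lesssim\rho\,\big(G(cn/\rho)+\rho^\theta n^{-2}\big),\qquad n\ge1.$$

**Proof.** By the Pollaczek–Khinchine formula, the waiting time in this queue is distributed as $V=Y_1+\dots+Y_N$. Here the $Y_i$ are independent copies of $Y$, and $N$ is independent of them with $\mathbb P[N\ge j]=(\beta m)^j$.

At least $n$ jobs are waiting exactly when the $n$th most recent arrival is still waiting. Its age is independent of its waiting time. Hence, as in Haji and Newell (1971),
$$h_n=\mathbb P[\mathrm{Poisson}(\beta V)\ge n].$$
Subadditivity and (13) with $\nu=0$ give
$$\mathbb E[\min(1,\delta V)]\lesssim\rho\,\delta^\theta. \tag{14}$$

We next use the blocking argument behind the Hoffmann-Jørgensen inequality. Cut the sum $V$ into successive blocks, closing a block as soon as its sum exceeds $t$. If all summands are at most $t$ and $V>4dt$, at least $2d$ blocks are closed. Since $N$ is memoryless,
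$$\mathbb P[V>4dt]\le\mathbb E[N]\,G(t)+\mathbb P[V>t]^{2d}.$$
Take $t=cn/\rho$ and use (14) and $2d\theta\ge2$. This gives
$$\mathbb P[\beta V>n/6]\lesssim\rho\,G(cn/\rho)+\rho^{1+\theta}n^{-2}.$$

For $v\le n/6$ we have $\mathbb P[\mathrm{Poisson}(v)\ge n]\le(ev/n)^n\le2^{1-n}\min(1,ev)$. By (14), the event $\{\beta V\le n/6\}$ therefore contributes $O(2^{-n}\rho^{1+\theta})$ to $h_n$. ∎

The effect of several jobs accumulating behind one long job will be bounded by
$$\Delta=\mathbb E[D(Y)],\qquad D(y)=\inf_{n\ge1}\big\{n-1+\beta y\,h_n^{d-1}\big\}.$$

**Lemma 5.3.** *Assume (12), and put $\gamma=\theta(d+(d-1)\theta)$. Then*
$$\Delta\lesssim\rho\,\mathbb E[\psi(\rho^{d-1}Y)]+\rho^\gamma. \tag{15}$$
*If moreover $\theta(1+(d-1)\theta)>1$, then $\Delta\lesssim\rho^\gamma$.*

**Proof.** For $z,b>0$, the integer $n=\lceil z^{1/(1+b)}\rceil$ satisfies
$$n-1+zn^{-b}\le2\min\{z,z^{1/(1+b)}\}. \tag{16}$$
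Fix $y>0$ and put $z=\rho^{d+(d-1)\theta}y$. By Lemma 5.2,
$$\beta yh_n^{d-1}\lesssim\rho^dy\,G(cn/\rho)^{d-1}+zn^{-2(d-1)}. \tag{17}$$
Let $n$ be the larger of $\lceil\rho\psi(\rho^{d-1}y)/c\rceil$ and $\lceil z^{1/(2d-1)}\rceil$. Then (11), (16) and (17) give
$$D(y)\lesssim\rho\,\psi(\rho^{d-1}y)+\min\{z,z^{1/(2d-1)}\}.$$
Since $1/(2d-1)<\theta$, (15) follows from (13).

For the second claim, (12) bounds the right side of (17) by $O(zn^{-(d-1)\theta})$. Apply (16) with $b=(d-1)\theta$, and then (13) with $\nu=1/(1+b)<\theta$. ∎

By (11), $\psi(y)/y$ is nonincreasing, so $\mathbb E[\psi(\delta Y)]\le\max(1,\delta)I$. Thus $I<\infty$ implies $\Delta<\infty$ throughout the range (1).

## 6. The waiting time

Since $r_k\asymp\rho^d$, we have
$$W_{\rm App}\asymp\mathbb E[\min(1,\rho^dY)]\gtrsim\max\{\rho^d,\,G(\rho^{-d})\}. \tag{18}$$

Under $\mathbb P_k$, define the *frozen system* by replacing $\sigma_0$ with $\infty$. It does not depend on $\sigma_0$, and its queue lengths agree with the actual ones until the tagged job leaves. Let $\tau$ be the first positive time at which a job joins $k$ in the frozen system. Put
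$$\mathcal A_0=\mathcal A\cap\{\bar Q_k(0-)=0\},\qquad\Phi_k(u)=\mathbb P_k[\mathcal A_0,\ \tau\le u].$$

**Lemma 6.1.** *Uniformly in $k$ and $u>0$,*
$$\Phi_k(u)=(1+o(1))\,\frac{1-e^{-r_ku}}{d}.$$

The proof is given in Section 7.

**Proposition 6.2.** *If $I<\infty$, then $W<\infty$ throughout (1), and*
$$(1-o(1))W_{\rm App}\le W\le(1+o(1))W_{\rm App}+O(\Delta).$$

**Proof.** Write $w=w_1+w_2$. Here $w_1$ is the residual service time of the job found in service, and $w_2$ is the total service time of the jobs found waiting.

*The waiting jobs.* The size of a job has no effect on queue lengths before its service starts. Each waiting job therefore has conditional mean size $m$ given $Q$. An arrival finds at least $n$ waiting jobs only if all $d$ sampled queues have length at least $n+1$. By (9), independence, and Lemmas 5.1 and 5.2 with $\theta=1/d$,
$$\mathbb E_{\rm job}[w_2]\le m\sum_{n\ge1}h_n^d\lesssim\rho^d\Big(\rho\int_0^\infty G^d+\rho\Big)\lesssim\rho^{d+1}. \tag{19}$$

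*The job in service.* Put $S=x_k\sigma_0$. Let $J(u)$ be the number of jobs joining $k$ during $(w,w+u]$ in the frozen system. Fix $M\in(0,\infty]$, and charge each job's value of $\min(w_1,M)$ to the job it finds in service. By stationarity, the mean charge sent equals the mean charge received, so
$$\mathbb E_{\rm job}[\min(w_1,M)]=\frac dK\sum_k\mathbb E_k\Big[\int_{(S-M)^+}^SJ(u)\,du;\ \mathcal A\Big]. \tag{20}$$
On $\mathcal A_0$ we have $w=0$, and hence $\mathbb E_k[J(u);\mathcal A]\ge\Phi_k(u)$. The pair $(J,\mathcal A)$ is independent of $S$. Taking $M=\infty$ and using Lemma 6.1 proves the lower bound.

For the upper bound, let $J'(u)$ count the jobs joining $k$ during $(w,u]$ in the frozen system, with $J'(u)=0$ if $u\le w$. Then $J(u)-J'(u)$ is at most the number of candidates at $k$ in $(\max(u,w),w+u]$. Given $w$, $\mathcal A$ and $S$, this number has mean $\beta\min(u,w)$. Since
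$$\min(S,M)\min(S,w)\le S\min(w,M),$$
the contribution of $J-J'$ to (20) is at most $\beta m\,\mathbb E_{\rm job}[\min(w,M)]$.

To bound $J'$, let $N_n(u)$ count the candidates at $k$ that arrive at a time $t\in(0,u]$ and satisfy
$$U\le\operatorname{avg}_B\prod_{j\in B}\mathbf 1[\bar Q_j(t-)\ge n].$$
By (9), these include every job that joins $k$ in $(0,u]$ and finds at least $n$ jobs there. The count is independent of $\bar Q_k(0-)$, and
$$\mathbb E[N_1(u)]\le\beta u(\beta m)^{d-1},\qquad\mathbb E[N_{n+1}(u)]\le\beta u\,h_n^{d-1}\quad(n\ge1).$$
On $\mathcal A$, the $i$th job counted by $J'(u)$ finds at least $i$ jobs. Hence $J'(u)\le n+N_{n+1}(u)$ for every $n\ge1$, and
$$\mathbb E_k[(J'(u)-1)^+;\mathcal A]\le D(u).$$
Splitting according to whether $\bar Q_k(0-)=0$, we also get
$$\mathbb P_k[\mathcal A,\ J'(u)\ge1]\le\Phi_k(u)+O(\rho)\min(1,\rho^du). \tag{21}$$

For finite $M$, these bounds together with (19), (20) and the monotonicity of $D$ give
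$$(1-\beta m)\,\mathbb E_{\rm job}[\min(w,M)]\le\frac dK\sum_k\int_0^\infty\bar F(C_ku)\,\mathbb P_k[\mathcal A,\,J'(u)\ge1]\,du+dm\Delta+O(\rho^{d+1}).$$
Let $M\to\infty$. The first term on the right is at most $dm$, so $W$ is finite. By (21) and Lemma 6.1, that term is at most $(1+o(1))W_{\rm App}$. Finally, $\rho^{d+1}=o(W_{\rm App})$ by (18). ∎

## 7. A proof of Lemma 6.1

Put $L=\rho^{-1/4}$ and $\varepsilon=G(L)+\rho^{1/4}$, so that $\varepsilon\to0$.

Let $Q^*$ agree with $Q$ before time $0$. From time $0$ on, hold $Q^*_k$ at $1$ and let the other servers follow the usual acceptance rule. This process does not depend on the candidates at $k$ after time $0$. On $\mathcal A_0$ it agrees with the frozen system before $\tau$. Therefore
$$\Phi_k(u)=\mathbb E_k[1-e^{-\Lambda(u)}],\qquad\Lambda(u)=\beta\,\mathbf 1[\mathcal A_0]\int_0^u\operatorname{avg}_Bq_{k,B}(Q^*(t))\,dt. \tag{22}$$

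### 7.1. A local approximation of the integrand

Fix $t>0$ and $B$. Define events $E_0\subset E_1\subset E$ as follows.

- $E$: $\bar Q_j(t)\ge1$ for every $j\in B$.
- $E_1$: every $j\in B$ has exactly one candidate in $(t-L,t]$, and its arrival time $T_j$ and size $\sigma_j$ satisfy $T_j+x_j\sigma_j>t$.
- $E_0$: $E_1$ holds and $\bar Q_j(t-L)=0$ for every $j\in B$.

Their probabilities are
$$\mathbb P[E]=\prod_{j\in B}\beta mx_j,\qquad\mathbb P[E_1]=\mathbb P[E]\prod_{j\in B}e^{-\beta L}\big(1-G(L/x_j)\big),$$
$$\mathbb P[E_0]=\mathbb P[E_1]\prod_{j\in B}(1-\beta mx_j).$$
In particular, $\mathbb P[E\setminus E_0]\lesssim\varepsilon\rho^{d-1}$.

On $E_1$, list these $d-1$ candidates and the tagged one in order of arrival, numbered $0,\dots,d-1$. Let $\chi_B(t)$ be the indicator that $E_1$ holds and that, for every $n$, member $n$ has mark at most $\eta_n$. Whatever the order of arrival,
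$$\mathbb E_k[\chi_B(t)]=\mathbb P[E_1]\prod_{n=0}^{d-1}\eta_n. \tag{23}$$
We claim that
$$\mathbb E_k\Big|\mathbf 1[\mathcal A_0]\,q_{k,B}(Q^*(t))-\frac1d\chi_B(t)\Big|\lesssim\varepsilon\rho^{d-1}. \tag{24}$$
Both terms vanish outside $E$. It thus suffices to show that, given $E_0$ and the times $T_j$, they differ with probability $O(\rho)$.

Consider member $n$ of the list, arriving at server $i$ at time $T$. Call server $j$ a *stray* if it carries none of the earlier members and $\bar Q_j(T-)>0$. Each server is a stray with conditional probability $O(\rho)$:

- If $j\notin B$, then $\bar Q_j$ is independent of the conditioning.
- If $j\in B$ and $T>t-L$, then $j$ cannot be a stray, by the definition of $E_0$.
- If $j\in B$ and $T\le t-L$, the probability is at most $\beta m/(1-\beta m)$.

Suppose that the $n$ earlier members were accepted. Their servers are still busy at $T-$, and all other servers except the strays are idle. If $i$ is not a stray, (8) shows that its acceptance probability differs from $\eta_n$ by at most the probability that its $d-1$ sampled rivals include a stray. This is at most $(d-1)/(K-1)$ times the number of strays, so its conditional mean is $O(\rho)$.

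The conditioning does not involve the marks, and the mark of member $n$ is independent of the state it finds. Hence, outside an event of conditional probability $O(\rho)$, we have $\bar Q_k(0-)=0$, and the actual decisions agree with the thresholds $\eta_n$ up to and including the first rejection.

In that case, if there is a rejection, both terms in (24) are $0$. If there is none, then $\mathcal A_0$ holds and every server in $B\cup\{k\}$ has exactly one job at time $t$, so both terms are $1/d$. This proves (24).

### 7.2. Averaging over time

Put $\tilde\Lambda(u)=\frac\beta d\int_0^u\operatorname{avg}_B\chi_B(t)\,dt$. Since $\beta^d\prod_{n<d}\eta_n=\lambda^d/(K)_d$, (23) and (24) give
$$\mathbb E_k[\tilde\Lambda(u)]=(1+O(\varepsilon))\frac{r_ku}d,\qquad\mathbb E_k|\Lambda(u)-\tilde\Lambda(u)|\lesssim\varepsilon\rho^du. \tag{25}$$
We now show that, for all $u>0$,
$$\Phi_k(u)=\frac{1-e^{-r_ku}}d+O(\varepsilon\rho^du). \tag{26}$$

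If $u\le\rho^{-1/2}$, then $\tilde\Lambda(u)\le\rho^{1/2}$. Thus $1-e^{-\tilde\Lambda(u)}=(1+O(\rho^{1/2}))\tilde\Lambda(u)$, and (26) follows from (22) and (25).

Suppose that $u>\rho^{-1/2}$. For $t>L$ the tagged candidate is first in the list, so
$$\operatorname{avg}_B\chi_B(t)=\mathbf 1[U_0\le1/d]\,f(t).$$
Here $f(t)\in[0,1]$ is defined in the same way, using only the other $d-1$ members and the thresholds $\eta_1,\dots,\eta_{d-1}$. This defines a stationary process for all $t$. It is independent of $U_0$, and $f(t)$ depends only on the input in $(t-L,t]$.

Put $\Lambda'=\frac\beta d\int_0^uf(t)\,dt$. Then
$$\mathbb E[\Lambda']=(1+O(\varepsilon))r_ku,\qquad\mathbb E_k\big|\tilde\Lambda(u)-\mathbf 1[U_0\le1/d]\Lambda'\big|\lesssim\rho^dL\le\varepsilon\rho^du.$$
The covariance of $f(t)$ and $f(t')$ vanishes for $|t-t'|>L$, and is at most $\mathbb E[f(0)]$ otherwise. By Taylor's formula,
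$$\big|\mathbb E[e^{-\Lambda'}]-e^{-\mathbb E[\Lambda']}\big|\le\tfrac12\mathrm{Var}[\Lambda']\le\beta L\,\mathbb E[\Lambda']\lesssim\varepsilon\rho^du.$$
This proves (26) in the second case.

Finally, put $u_0=\varepsilon^{-1/2}\rho^{-d}$. For $u\le u_0$, the relative error in (26) is $O(\varepsilon^{1/2})$. For $u>u_0$,
$$\frac1d-o(1)\le\Phi_k(u_0)\le\Phi_k(u)\le\mathbb P_k[\mathcal A]\le\frac1d+(d-1)\beta m .$$
The last bound holds because $q_{k,B}\le1/d$ when all servers in $B$ are idle. Since $r_ku_0\to\infty$, the lemma follows. ∎

## 8. The service time

Consider the *loss system* $Q'\in\{0,1\}^K$, driven by the same candidates. A candidate at $k$ is accepted if $Q'_k=0$ and $U\le q_k(Q')$. The construction of Section 4 applies, and $Q'_k\le\bar Q_k$. Put
$$R_{\rm loss}(\lambda)=m\sum_kx_k\,\mathbb E[p_k(Q')].$$

### 8.1. Comparison with the loss system

**Lemma 8.1.** *If $W<\infty$, then*
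$$|R-W-R_{\rm loss}|\le4\beta m\,\big(W+m(\beta m)^d\big).$$

**Proof.** Let $H$ be the number of candidates present at time $0$ in exactly one of the two systems. Its mean is finite by Little's law. The two routing decisions can be coupled to agree unless the sample contains a server where $Q$ and $Q'$ differ. Hence
$$\sum_k|p_k(Q)-p_k(Q')|\le\frac{2d}K\,H. \tag{27}$$

The time a candidate spends in exactly one system is at most its waiting time in the original system, plus its service time if exactly one system accepts it. Its size is independent of both decisions. Little's law therefore gives
$$\mathbb E[H]\le\lambda W+\lambda m\sum_k\mathbb E\big|p_k(Q)-p_k(Q')\mathbf 1[Q'_k=0]\big|.$$
A job is routed to a busy server in $Q'$ only if its whole sample is busy, which has probability at most $(\beta m)^d$. With (27),
$$\mathbb E[H]\le\lambda W+2\beta m\,\mathbb E[H]+\lambda m(\beta m)^d.$$
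By (1), $\mathbb E[H]\le2\lambda(W+m(\beta m)^d)$. The lemma now follows from (10) and (27). ∎

### 8.2. Expanding $R_{\rm loss}$

**Lemma 8.2.** *Under (1), $R_{\rm loss}$ is a convergent power series in $\rho$ whose $n$th coefficient is at most $3^dm(2dm)^n$ in absolute value. Its Taylor polynomial of degree $d$ is $R_{\rm App}$.*

**Proof.** Let $\mathcal B$ be the busy set of the loss system, and put $b_n=\binom nd/\binom Kd$. When $|\mathcal B|=n$, an idle server has $p_k=(1-b_n)/(K-n)$ and a busy server has $p_k=b_n/n$.

We use the following case of Zachary (2007, Theorem 2). Suppose that jobs of finitely many classes arrive at bounded, state-dependent rates and are served immediately at constant speed. Then any distribution satisfying detailed balance for exponential service times is the stationary occupancy distribution for all service laws with the same means. This gives
$$\pi(A):=\mathbb P[\mathcal B=A]\ \propto\ \frac{(\lambda m)^{|A|}}{(K)_{|A|}}\prod_{i<|A|}(1-b_i)\prod_{j\in A}x_j. \tag{28}$$
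For $d=K$ this is the classical formula for random choice of an idle server; see Fakinos (1980).

To bound the coefficients uniformly in $K$, we use equations of Kirkwood–Salsburg type (Ruelle, 1969, Chapter 4). Choosing a uniform idle server in the sample is the same as ordering the sample at random and taking its first idle server. The arrival rate at an idle server $k$ is therefore
$$\rho\sum_{i=0}^{d-1}\ \operatorname*{avg}_{|B'|=i,\ k\notin B'}\mathbf 1[B'\subset\mathcal B].$$
For any set $B$ of servers, let $v(B)=\mathbb P[B\subset\mathcal B]$. Given $k\notin B$, sum the detailed balance equations over the sets containing $B$ but not $k$. This gives
$$v(B\cup\{k\})=\rho mx_k\sum_{i=0}^{d-1}\ \operatorname*{avg}_{|B'|=i,\ k\notin B'}\big(v(B\cup B')-v(B\cup B'\cup\{k\})\big).$$

Use this identity for each nonempty set, with $k$ its largest element. Then $v=\mathbf 1_{\{\emptyset\}}+\rho m\,\mathcal Tv$, where the linear operator $\mathcal T$ does not depend on $\rho$ and has norm at most $2d$ for the supremum norm. By (1),
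$$v=\sum_{n\ge0}(\rho m)^n\,\mathcal T^n\mathbf 1_{\{\emptyset\}}.$$
Condition on the sample and apply inclusion–exclusion within it. This writes $R_{\rm loss}/m$ as a linear combination of the $v(B)$, with coefficients that do not depend on $\rho$ and have total absolute value at most $3^d$. The first claim follows.

To identify the Taylor polynomial, fix $K$ and put $z=\lambda m$ and $x_A=\prod_{j\in A}x_j$. We have
$$\sum_{|A|=n}x_A\sum_{k\notin A}x_k=\binom Kn(K-n)s_{n+1},$$
$$\sum_{|A|=n}x_A\sum_{k\in A}x_k=\binom Kn\big(Ks_1s_n-(K-n)s_{n+1}\big).$$
Also $b_n=0$ for $n<d$, and $Kb_d/d=1/\binom{K-1}{d-1}$. Substitution in (28) gives, as $z\to0$,
$$\frac{R_{\rm loss}}m=\frac{Z'(z)+\dfrac{s_1s_d-s_{d+1}}{\binom{K-1}{d-1}}\dfrac{z^d}{d!}+O_K(z^{d+1})}{Z(z)+O_K(z^{d+1})}.$$
Since $Z(0)=1$ and $Z'/Z=\sum_{n\ge0}\kappa_{n+1}z^n/n!$, the Taylor polynomial is (3). ∎

## 9. A proof of Propositions 2.1(ii), 2.2 and 2.3

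Assume $I<\infty$. By Proposition 6.2 and Lemmas 8.1 and 8.2, $R$ is finite and
$$R=R_{\rm App}+(1+O(\rho))\,W+O(\rho^{d+1}). \tag{29}$$

**Proposition 2.1(ii).** Lemma 5.1 and (18) give
$$W_{\rm App}\lesssim\rho^d\int_0^{\rho^{-d}}G(t)\,dt=o(\rho).$$
Apply (15) with $\theta=1/d$. Then $\gamma>1$, and $\mathbb E[\psi(\rho^{d-1}Y)]\to0$ by dominated convergence. Thus $\Delta=o(\rho)$, and so $W=o(\rho)$.

By Lemma 8.2, $R_{\rm App}=m\kappa_1+m^2\kappa_2\lambda+O(\rho^2)$. Since $\kappa_1=\mathbb E[X]$ and $\kappa_2=s_2-s_1^2=-\mathrm{Var}[X]/(K-1)$, (2) follows from (29). ∎

**Proposition 2.2.** By (18), (29) and Proposition 6.2, it suffices to show that $I<\infty$ and $\Delta=o(W_{\rm App})$.

Under (A), (12) holds for every $\theta\in[1/d,1)$. Choose $\theta$ so close to $1$ that $\theta(1+(d-1)\theta)>1$ and $\gamma>d$. The first inequality gives $I<\infty$. Lemma 5.3 then gives $\Delta\lesssim\rho^\gamma=o(\rho^d)$, and (18) applies.

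Under (B), we use three standard facts on regular variation (Bingham et al., 1987, Proposition 1.5.10, Theorem 1.5.6 and Corollary 8.1.7). With $\theta_0=\alpha-1$, they are
$$mG(t)\sim\frac{t\bar F(t)}{\alpha-1}\quad(t\to\infty), \tag{30}$$
$$G(y/\delta)\lesssim\delta^\theta G(y)\quad(y\ge1,\ 0<\delta\le1,\ 0<\theta<\theta_0), \tag{31}$$
$$1-\mathbb E[e^{-\delta Y}]\sim\Gamma(2-\alpha)\,G(1/\delta)\quad(\delta\downarrow0). \tag{32}$$
The integrand of $I$ is regularly varying with index $-\theta_0(1+(d-1)\theta_0)$. Since $I<\infty$, we have $\theta_0(1+(d-1)\theta_0)\ge1$, and hence $\theta_0>1/d$.

For $\theta\in(1/d,\theta_0)$, (12) holds. For $\delta\le1$, (31) gives
$$\mathbb E[\psi(\delta Y)]=\int_0^\infty G(\varphi(t)/\delta)\,dt\lesssim\int_0^1G(t/\delta)\,dt+\delta^\theta I\lesssim\delta^\theta.$$
By (15), $\Delta\lesssim\rho^{1+(d-1)\theta}+\rho^\gamma$. Since $0<\theta_0<1$, both exponents exceed $d\theta_0$ when $\theta$ is close to $\theta_0$. Thus $\Delta=o(G(\rho^{-d}))$, and (18) applies again. ∎

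**Proposition 2.3.** Rewrite (4) as
$$W_{\rm App}=\frac mK\sum_kx_k\big(1-\mathbb E[e^{-r_kx_kY}]\big),$$
and note that $r_kx_k\to0$ uniformly.

If $\mathbb E[\sigma^2]<\infty$, then $1-\mathbb E[e^{-\delta Y}]\sim\delta\,\mathbb E[\sigma^2]/(2m)$. Proposition 2.2 then gives (5). Under (B), it gives (6) by (30) and (32).

If $\mathbb E[\sigma^2]=\infty$, then $W_{\rm App}/\rho^d\to\infty$ by (18) and monotone convergence. The last claim of (i) follows from Proposition 6.2 and (29) when $I<\infty$. When $I=\infty$ it follows from Proposition 2.1(i), proved next. ∎

## 10. A proof of Proposition 2.1(i)

In this section $K$, $\lambda$ and the capacities are fixed. Constants may depend on them, but not on the parameter $u$ below. By Little's law it suffices to prove that $\mathbb E[Q_1(0)]\gtrsim I$.

Call a candidate *prompt* if $U\le1/d$ and it finds its dominating queue $\bar Q_j$ empty. A prompt candidate is accepted and starts service at once.

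For each $u>0$, we construct a random variable $\Xi_u\ge0$ with three properties.

(a) It depends only on the inputs at servers $2,\dots,d$, and on the input at server $1$ after time $-x_1u$.

(b) If server $1$ serves one and the same job throughout the window $[-x_1u,0]$, then $Q_1(0)\ge\Xi_u$.

(c) $\mathbb E[\Xi_u]\gtrsim\psi(u)$.

At most one prompt candidate is in service at server $1$ at time $0$. Given (a)–(c), the Mecke formula and (11) therefore yield
$$\mathbb E[Q_1(0)]\ge\frac{\beta x_1(1-\beta mx_1)}d\int_0^\infty\bar F(u)\,\mathbb E[\Xi_u]\,du\gtrsim\mathbb E[\psi(Y)]=I.$$

### 10.1. Choosing a range of job sizes

Put $g=G(\psi(u))\in(0,1)$, so that $\psi(u)=ug^{d-1}$. The points $\psi(u)g^{-i}$, $0\le i\le d-2$, split $(\psi(u),\infty)$ into $d-1$ intervals. One of them, say $(a,b)$ with $b\le\infty$, satisfies
$$G(a)-G(b)\ge g/d,\qquad a\ge ug^{d-1},\qquad\min(b,u)\le a/g. \tag{33}$$
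The last two inequalities hold for every one of the intervals. Put
$$\tilde m=\mathbb E[\min(\sigma,b);\ \sigma>a]\ge m\,(G(a)-G(b))\ge mg/d.$$

Call a candidate at a server $j\in\{2,\dots,d\}$ *long* if $\sigma>a$ and $U\le mg/(d^2\tilde m)$. This threshold is at most $1/d$. To a long candidate arriving at time $T$, attach the interval $[T,\,T+x_j\min(\sigma,b))$.

The mean number of intervals from server $j$ that cover a given time is $\beta x_jmg/d^2\asymp g$. It remains $O(g)$ if every interval is lengthened by $a$ on the right, because $a\bar F(a)\le\tilde m$.

### 10.2. Counting overlaps

A *team* consists of one long candidate at each of the servers $2,\dots,d$, such that their intervals have a common point in the window. Let $\ell$ be the length of their common part within the window, and let $N$ be the number of teams. By independence,
$$\mathbb E\Big[\sum_{\rm teams}\ell\Big]\asymp ug^{d-1}=\psi(u). \tag{34}$$
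We claim that also
$$\mathbb E\Big[N\sum_{\rm teams}\ell\Big]\lesssim\psi(u). \tag{35}$$
By (34) and the Mecke formula, it suffices to show that the mean of $N$ is bounded when any fixed team is added to the input.

Consider the teams that differ from the added one at a specified set of $i\ge1$ servers. Their $i$ new intervals must have a common point in a deterministic interval, of length $y$ say. If $i<d-1$, one member is shared, and we may take $y\le\min(b,u)\le a/g$. If $i=d-1$, we may take $y\le u\le ag^{-(d-1)}$.

If $t$ is such a common point, the $i$ lengthened intervals all cover $[t,t+a]$. Integrating the product of the covering numbers shows that the mean number of these teams is $O((1+y/a)g^i)$. This is $O(1)$ in both cases, which proves (35).

### 10.3. Raising the queue at server 1

Put $\eta_*=1/\big(d\binom{K-1}{d-1}\big)$. If $j$ has a shortest queue among the servers $1,\dots,d$, then $q_j\ge\eta_*$.

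Divide the common interval of a team into $\lfloor\ell\rfloor$ unit slots and a remainder. Call a slot *full* if each of the servers $1,\dots,d$ has a candidate in it with mark at most $\eta_*$. If all members of the team are prompt, put
$$\ell'=\ell-\lfloor\ell\rfloor+\#\{\text{full slots}\},$$
and otherwise put $\ell'=0$. Then $\ell'\le\ell$. Let $\Xi_u$ be the largest $\ell'$, or $0$ if there is no team. Property (a) is clear.

For (b), consider a team whose members are all prompt. During its common interval, the servers $1,\dots,d$ are all busy and have no departures. The minimum of their queue lengths is initially at least $1$. It rises by at least $1$ in each full slot, because any server still at the old minimum accepts its candidate. Since $Q_1$ does not decrease during the window, $Q_1(0)\ge\ell'$.

For (c), add a fixed team to the input. Its members are all prompt with probability $\prod_{j=2}^d(1-\beta mx_j)$, and this event is determined by the input before the common interval. Independently of it, each slot is full with probability $(1-e^{-\beta\eta_*})^d$. The Mecke formula and (34) give $\mathbb E[\sum\ell']\gtrsim\psi(u)$.

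Finally, $(\sum\ell')^2\le\Xi_u\,N\sum\ell$. By the Cauchy–Schwarz inequality and (35),
$$\mathbb E[\Xi_u]\ge\frac{\big(\mathbb E[\sum\ell']\big)^2}{\mathbb E[N\sum\ell]}\gtrsim\psi(u).$$
This proves (c) and completes the proof. ∎

## Appendix A: A proof of (7)

Let $d=2$. Newton's identities give, for every $K\ge2$,
$$s_1=\mu_1,\qquad(K-1)s_2=K\mu_1^2-\mu_2,\qquad(K-1)(K-2)s_3=K^2\mu_1^3-3K\mu_1\mu_2+2\mu_3.$$
Since $\kappa_3=s_3-3s_1s_2+2s_1^3$,
$$\kappa_3+\frac{s_1s_2-s_3}{K-1}=\frac{(K-2)s_3-(3K-4)s_1s_2}{K-1}+2s_1^3=\frac{2(\mu_1^3-2\mu_1\mu_2+\mu_3)}{(K-1)^2}.$$
By (3), this gives the first term of (7).

Next, $r_k=\lambda^2m(K\mu_1-x_k)/(K(K-1)^2)$. Therefore
$$\frac{\mathbb E[\sigma^2]}{2K}\sum_kr_kx_k^2=\frac{\lambda^2}2\cdot\frac{m\,\mathbb E[\sigma^2]}{(K-1)^2}\Big(\mu_1\mu_2-\frac{\mu_3}K\Big),$$
which gives the second term. ∎
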